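# Noninteracting fermions in analytic one-dimensional traps: breakdown of universality beyond the inverted parabola kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ground state of $N$ noninteracting spinless fermions in a one-dimensional trap, in the semiclassical limit $N\asymp1/\hbar\to\infty$. The trap is analytic, or more generally smooth with critical points of finite order. We find all local kernels with infinitely many particles that are universal, in the sense that they are fixed by the local shape of the potential relative to the Fermi energy. They are the sine kernel, the Airy kernel and the inverted parabola family. At a flatter barrier top, or at a stationary inflection point, universality fails. When the adjacent turning points are simple, we compute the limits on the natural scale of such a point. They depend on the Bohr–Sommerfeld phase of each adjacent well, and for a fixed trap they exist only along subsequences of $\hbar$.

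The inverted parabola is the marginal case, and this shows in the entanglement of a double well. When two gases merge over a parabolic barrier with transmission probability $T$, their entanglement entropy is $\frac16c_{\rm eff}(T)\ln\ln N+O(1)$, where $c_{\rm eff}$ is the effective central charge of a defect. When they merge over a flatter barrier, the entropy stays bounded.

## I. Introduction

In the ground state of a trapped ideal Fermi gas, the positions of the particles form a determinantal point process. Its kernel is the projector on the occupied levels. For large $N$, and on the scale of the interparticle distance, this kernel usually forgets the shape of the trap. It becomes the sine kernel inside the cloud and the Airy kernel at a regular edge, as in random matrix theory [2,3]. Deleporte and Lambert [4] proved this for general smooth potentials, assuming at the edge that the force does not vanish.

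Smith, Dean, Le Doussal, Majumdar and Schehr [1] studied the simplest case in which the force does vanish: two clouds in a double well that touch at a quadratic maximum. They found a new one-parameter family, the inverted parabola kernel, and pointed to the determination of all universality classes as an outstanding problem.

Analogy suggests an infinite list, with one class for each order of degeneracy. Matrix models have such multicritical hierarchies [5], and so do trapped fermions in momentum space [6]. Flatter maxima were also proposed as multicritical points of the $c=1$ matrix model [7].

We show that, for positions in a smooth one-dimensional trap with critical points of finite order, the list of classes with infinitely many particles stops at the inverted parabola. The mechanism is a time of flight. In the rescaled potential $-y^k$, a particle needs a time of order $\int^\infty y^{-k/2}dy$ to escape. For $k\le2$ this time is infinite. For $k\ge3$ it is finite, so the particle crosses the whole well, bounces and returns within a finite local time. It brings back the phase of its macroscopic orbit, which becomes a boundary condition at infinity for the limiting Hamiltonian. We identify this boundary condition and prove that it can be read off from the law of the positions.

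At $k=2$ the time of flight grows like $\ln N$. It takes the place of the system size in the usual logarithmic law for entanglement, and this produces a $\ln\ln N$ law. We prove the law with a bounded error, together with its crossover to $\frac16\ln N$ above the barrier. The coefficient is the effective central charge found by Eisler and Peschel [8] and by Calabrese, Mintchev and Vicari [9] for a point defect, where it multiplies a single logarithm. For general smooth traps, Ref. [10] gives the number variance and bounds on the entropy. It assumes a regular Fermi level, which excludes the merging point.

Several ingredients come from earlier work.

- Bornemann [11] derived the sine, Airy and Bessel limits from strong resolvent convergence. Our proof of universality for $k\le2$ follows his approach.
- Kernels that depend on a boundary condition imposed at a physical wall appear in [12].
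- Spectra near singular energy levels, including the logarithmic level density at a barrier top, were studied in [13].
- The reduction of a product of two projectors to a truncated convolution operator is in the spirit of [14].

Section II sets up the model and states the results. Section III treats limits of spectral projectors and the universal cases. Section IV treats degenerate critical points, and Section V the counting statistics of a double well. Section VI discusses what remains open. Standard tools and the WKB estimates are collected in two appendices.

## II. The model, the local scales, and the main results

### A. Traps and local models

We set $2m=1$, so that the one-body Hamiltonian is $H=-\hbar^2\partial_x^2+V_\hbar(x)$, and we fill all levels up to the Fermi energy $\mu$. We let $\hbar\to0$. If $\mu$ tends to a value above the minimum of the potential, then $N\asymp1/\hbar$. Up to a change of units, this is the scaling of [1].

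A *trap* is a smooth function $V$ on $\mathbb R$, tending to $+\infty$, such that at every point some derivative $V^{(k)}$ with $k\ge1$ is nonzero. The least such $k$ is the *order* of the point. Every confining real-analytic potential is a trap. To include double scaling limits, we allow $V_\hbar\to V$ in $C^\infty$, with $V_\hbar=V$ outside a fixed compact set.

Let $\hbar\to0$ along a sequence. Choose $\mu\to\mu_0$, an observation point $a\to x_0$ and a length $r\to0$. In the variable $y=(x-a)/r$,

$$
\frac{r^2}{\hbar^2}(H-\mu)=h_\hbar=-\partial_y^2+Q_\hbar(y),\qquad Q_\hbar(y)=\frac{r^2}{\hbar^2}\big[V_\hbar(a+ry)-\mu\big]. \tag{1}
$$

The rescaled positions are determinantal, with kernel $K_\hbar=\mathbf 1(h_\hbar\le0)$. We call these data a *zoom* if $Q_\hbar$ converges, locally uniformly with all derivatives, to a function $Q\not\equiv0$. We call $Q$ the *local model*. The natural length is the solution $r$ of

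$$
r^2\max_{|x-a|\le r}|V_\hbar(x)-\mu|=\hbar^2 . \tag{2}
$$

**Lemma 1.** *A local model is a polynomial whose degree is at most the order $k$ of $x_0$. If $r$ is given by (2), every sequence has a subsequence that is a zoom.*

*Proof.* Let $c_j$ be the Taylor coefficients of $Q_\hbar$ at $0$, and let $A=\max_{j\le k}|c_j|$. Since $|c_k|\asymp r^{k+2}/\hbar^2$, all derivatives of $Q_\hbar$ of order greater than $k$ are $O(rA)$ on compact sets. In a zoom $A$ is bounded, which gives the first claim.

With the choice (2), $r\to0$ because $V$ is not constant on any interval. Moreover $\max_{[-1,1]}|Q_\hbar|=1$, which forces $A\asymp1$. ∎

We say that $+\infty$ or $-\infty$ is an *open end* of $Q$ if $Q<0$ near it. We say that $Q$ is *open* if it has an open end. A local model that is not open describes either an empty region or the bottom of a well.

A local model is *universal* if $K_\hbar$ converges locally uniformly to one and the same kernel along every zoom with that local model. This expresses the notion of [1] that the limit depends only on local properties of the potential.

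### B. Classification

**Theorem 1.** *Along any zoom, the kernels $K_\hbar$ have locally uniformly convergent subsequences. If $Q$ is not open, every limit process has finitely many particles. An open local model is universal if and only if its degree is at most two.*

*Up to an affine change of variable, the universal open models are therefore*

$$
Q=-1,\qquad Q=y,\qquad Q=-y^2-2\mu_1\quad(\mu_1\in\mathbb R).
$$

*Their limits $\mathbf 1(-\partial_y^2+Q\le0)$ are the sine, Airy and inverted parabola kernels.*

The parameter $\mu_1$ is that of [1].

Now let $Q$ be open and of degree at least three. At each open end, and for each $\theta\in\mathbb R$, the equation $w''=Qw$ has a unique solution with

$$
w_\theta(y)=|Q(y)|^{-1/4}\Big[\cos\Big(\theta-\frac\pi4-\Big|\int_0^y\sqrt{(-Q)_+}\,\Big|\Big)+o(1)\Big]. \tag{3}
$$

All these solutions are square integrable near that end, so the end is in Weyl's limit circle case. Choose one angle $\theta_\pm\in\mathbb R/\pi\mathbb Z$ for each open end. Let $h_{Q,\theta}$ be the self-adjoint realization of $-\partial_y^2+Q$ with the boundary conditions

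$$
\lim_{y\to\pm\infty}W(f,w_{\theta_\pm})(y)=0,\qquad W(f,g)=fg'-f'g .
$$

Its spectrum is discrete, simple and unbounded below.

**Theorem 2.** *Consider a zoom at a point $x_0$ of order $k\ge3$, whose local model $Q$ is open and of degree $k$. For each open end, let $x_\pm$ be the nearest solution of $V=\mu_0$ on that side of $x_0$, and assume $V'(x_\pm)\ne0$. Let $x_\pm^\hbar\to x_\pm$ solve $V_\hbar=\mu$. Pass to a subsequence along which the phases*

$$
\theta_\pm=\lim\ \frac1\hbar\Big|\int_a^{x_\pm^\hbar}\sqrt{(\mu-V_\hbar)_+}\,dx\Big|\pmod\pi \tag{4}
$$

*exist. Then the following hold.*

*(i) The operators $h_\hbar$ converge to $h_{Q,\theta}$ in the strong resolvent sense. Every limit of $K_\hbar$ has the form*

$$
K=\mathbf 1(h_{Q,\theta}<0)+p\,\mathbf 1(h_{Q,\theta}=0),\qquad 0\le p\le1 . \tag{5}
$$

*(ii) Different values of $\theta$ give point processes with different laws, whatever the values of $p$.*

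*(iii) Let $\varphi\ge0$ be a nonzero smooth function supported strictly between $x_0$ and $x_+$. Adding $\hbar t\varphi$ to $V_\hbar$ leaves $Q$ and $\theta_-$ unchanged, and moves $\theta_+$ around the whole circle as $t$ varies. The same holds with the two sides exchanged.*

Zero is an eigenvalue for exactly one value of the phase at an open end, once the other phase, if there is one, is fixed. For all other values the last term of (5) is absent and $K_\hbar$ converges.

For a fixed trap the phases rotate as $\hbar\to0$. No choice of centre, scale or Fermi energy compensates for this rotation.

**Corollary.** *Let $V_\hbar=V$ be a trap in which no point of order at least three shares its value of $V$ with another critical point. For all small $\hbar>0$, choose $\mu(\hbar)\to\mu_0$, a point $a(\hbar)\to x_0$ with $V(a)\le\mu$, and an arbitrary length $\ell(\hbar)>0$. Exclude the case where $x_0$ is a local minimum with $V(x_0)=\mu_0$.*

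*Suppose that the points $(x_j-a)/\ell$ converge in law, as $\hbar\to0$ through all positive values, to a point process that is not almost surely empty. Then the limit is an affine image of the sine process, the Airy process or an inverted parabola process.*

### C. Two gases in a double well

Let $V$ be a fixed trap with a barrier of even order $k\ge2$ at the origin:

$$
V(x)=V_0-vx^k+O(x^{k+1}),\qquad v>0 .
$$

Assume that $V<V_0$ on $(x_-,0)\cup(0,x_+)$, that $V>V_0$ outside $[x_-,x_+]$, and that $V'(x_\pm)\neq0$.

Let $p_j$ be the eigenvalues of the kernel restricted to $x>0$. The number $N_+$ of fermions in the right well is a sum of independent Bernoulli variables with parameters $p_j$. The entanglement entropy between the wells is

$$
S=-\sum_j\big[p_j\ln p_j+(1-p_j)\ln(1-p_j)\big].
$$

The local energy scale, and the time of flight in local units, are

$$
\varepsilon=\max\big(\mu-V_0,\ \hbar^{2k/(k+2)}\big),\qquad \tau=\frac\varepsilon\hbar\int_0^1\frac{dx}{\sqrt{\varepsilon+x^k}} . \tag{6}
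$$

Thus $\tau\asymp(\varepsilon/\hbar)\ln(1/\varepsilon)$ for $k=2$, and $\tau\asymp\varepsilon^{1/2+1/k}/\hbar$ for $k\ge4$. For $k=2$ we put

$$
T=\frac1{1+e^{-2\pi\mu_1}},\qquad \mu_1=\frac{\mu-V_0}{2\hbar\sqrt v},
$$

and for $k\ge4$ we put $T=1$.

**Theorem 3.** *For such a double well there is $\delta>0$ with the following property. Fix $R>0$ and a Lipschitz function $F$ on $[0,\frac12]$ with $F(0)=0$. Then, uniformly for small $\hbar$ and $-R\hbar^{2k/(k+2)}\le\mu-V_0\le\delta$,*

$$
\sum_jF\Big(\sqrt{p_j(1-p_j)}\Big)=\frac{\ln\tau}{\pi}\int_{\mathbb R}F\Big(\frac{\sqrt T}{2\cosh\pi\xi}\Big)d\xi+O(1). \tag{7}
$$

The variance of $N_+$ corresponds to $F(s)=s^2$. The entropy corresponds to the function with $F'(s)=\frac{2s}{1-2p}\ln\frac{1-p}p$, where $s^2=p(1-p)$, and this derivative is bounded. For $k=2$ and bounded $\mu_1$ we obtain

$$
S=\frac{c_{\rm eff}(T)}6\ln\ln N+O(1),\qquad \operatorname{Var}N_+=\frac{T}{2\pi^2}\ln\ln N+O(1). \tag{8}
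$$

Here $c_{\rm eff}(T)/6$ is the coefficient of $\ln\tau$ in (7). It is evaluated in [8]: with $t=\sqrt T$,

$$
c_{\rm eff}=-\frac6{\pi^2}\Big\{\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big]\ln t+(1+t)\mathrm{Li}_2(-t)+(1-t)\mathrm{Li}_2(t)\Big\}.
$$

At $\mu=V_0$ this gives $c_{\rm eff}\approx0.59$. Since the variance in (8) diverges, $N_+$ obeys a central limit theorem. For $k\ge4$ and $|\mu-V_0|\le R\hbar^{2k/(k+2)}$, both $S$ and $\operatorname{Var}N_+$ stay bounded.

## III. Determinantal structure and limits of spectral projectors

### A. General framework

The operators $h_\hbar$ are not uniformly bounded below, so we need a bound on the kernel that uses only local information. We use the familiar device of adding a variable to obtain an elliptic equation (see, e.g., [15]).

**Lemma 2.** *Let $h$ be a self-adjoint realization of $-\partial_y^2+Q$ on $L^2(\mathbb R)$, with $Q$ smooth, and let $P=\mathbf 1(h\le0)$. Every $f\in\operatorname{Ran}P$ is smooth and satisfies $|f^{(j)}(y)|\le C\|f\|$. The constant depends only on $j$ and on bounds for finitely many derivatives of $Q$ on $[y-1,y+1]$. If $Q$ is a polynomial, $f$ is real-analytic.*

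*Proof.* The function $\Psi(\cdot,t)=\cos(t\sqrt{-h})f$ satisfies $\|\Psi(\cdot,t)\|\le\|f\|$. It is a weak solution of

$$
(\partial_t^2+\partial_y^2)\Psi=Q(y)\Psi . \tag{9}
$$

Interior elliptic estimates give the bound. If $Q$ is analytic, then $\Psi$ is analytic on $\mathbb R^2$. ∎

Write $f(y)=\langle k_y,f\rangle$ with $k_y\in\operatorname{Ran}P$. Any operator $0\le K\le P$ then has the kernel $\langle k_y,Kk_{y'}\rangle$, and its derivatives obey locally uniform bounds. By the Arzelà–Ascoli theorem, the kernels of a zoom have convergent subsequences.

Locally uniform convergence of these kernels implies convergence in law of the processes. The limit process has infinitely many points almost surely if $\operatorname{tr}K=\infty$, and finitely many otherwise [16].

**Lemma 3.** *Consider a zoom, and a self-adjoint realization $h$ of $-\partial_y^2+Q$ whose eigenvalues are simple. Suppose that for every $f$ in a core of $h$ there are $f_\hbar\in\operatorname{dom}h_\hbar$ with $f_\hbar\to f$ and $h_\hbar f_\hbar\to hf$ in $L^2$. Then $h_\hbar\to h$ in the strong resolvent sense. Every limit of $K_\hbar$ equals $\mathbf 1(h<0)+p\,\mathbf 1(h=0)$ for some $p\in[0,1]$.*

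*Proof.* We have $(h_\hbar-i)^{-1}(h-i)f=f_\hbar+o(1)\to f$, and the vectors $(h-i)f$ are dense. This is strong resolvent convergence. Hence $g(h_\hbar)\to g(h)$ strongly for every bounded continuous $g$.

Squeezing the step function between continuous functions gives $\mathbf 1(h<0)\le K\le\mathbf 1(h\le0)$ for every limit $K$. The two sides differ by a projector of rank at most one. ∎

If $Q$ is open, the quadratic form of $h$ is negative on infinitely many disjointly supported bump functions. In that case $\mathbf 1(h<0)$ has infinite rank.

### B. The three universal kernels

Suppose that $Q$ has degree at most two, or is not open. Then $Q\ge-C(1+y^2)$, so $-\partial_y^2+Q$ is essentially self-adjoint on $C_c^\infty(\mathbb R)$. Lemma 3 applies with $f_\hbar=f$.

If $Q$ is not open, it is a positive constant or tends to $+\infty$ at both ends. Then $\mathbf 1(h\le0)$ has finite rank.

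If $Q$ is open and of degree at most two, the nonzero solutions of $w''=Qw$ oscillate at the open end with amplitude $|Q|^{-1/4}$. They are not square integrable. So zero is not an eigenvalue, and $K_\hbar\to\mathbf 1(h\le0)$ along every zoom.

This proves Theorem 1, except for the failure of universality in degree at least three.

## IV. The kernel near a degenerate critical point

### A. The boundary condition at infinity

We prove Theorem 2(i). Since $Q$ has degree $k$, we have $\hbar\asymp r^{1+k/2}$ and $V(x_0)=\mu_0$.

A core of $h_{Q,\theta}$ is spanned by $C_c^\infty(\mathbb R)$ and by one function $\zeta w_{\theta_\pm}$ for each open end. Here $\zeta$ is a smooth step, equal to $1$ near that end and to $0$ near the other. By Lemma 3 it suffices to approximate these extra functions. We treat the end $+\infty$ and write $q=-Q_\hbar$.

Choose a small $\delta_1>0$ such that $V'>0$ on $[x_+-\delta_1,x_++\delta_1]$ and $V^{(k)}\ne0$ on $[x_0-2\delta_1,x_0+2\delta_1]$. Let $w^\hbar$ be the real solution of $w''+qw=0$ that decays beyond the turning point, as given by (T2) in Appendix A. We normalize it to have amplitude $q^{-1/4}$.

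On $0\le y\le\delta_1/r$, the derivative $q^{(k)}$ lies between two positive constants. The lower Taylor coefficients of $q$ at $0$ are bounded. Hence there is a fixed $Y_0$ such that

$$
q\asymp y^k,\qquad q'=O(y^{k-1}),\qquad q''=O(y^{k-2})\qquad(Y_0\le y\le\delta_1/r).
$$

The error integral of (T1) is therefore $O(y^{-1-k/2})$ on $[y,\delta_1/r]$. On the remaining interval, up to $x=x_+-\delta_1$, it is $O(\hbar)$. Let $\theta^\hbar$ be the expression under the limit in (4). For $y\ge Y_0$ and $x\le x_+-\delta_1$ we get

$$
w^\hbar(y)=q^{-1/4}\Big[\cos\Big(\theta^\hbar-\frac\pi4-\int_0^y\sqrt{q_+}\Big)+O(y^{-1-k/2}+\hbar)\Big], \tag{10}
$$

together with the corresponding formula for the derivative.

We multiply $w^\hbar$ by a sign, so that $\theta^\hbar$ in (10) may be replaced by a real number tending to $\theta_+$. The Cauchy data of $w^\hbar$ at $Y_0$ are bounded. Every subsequential limit solves $w''=Qw$ and, by (10), satisfies (3). Thus $w^\hbar\to w_{\theta_+}$ locally in $C^1$.

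No mass escapes to infinity. Indeed, for $Y\ge Y_0$, integration up to the point $x=x_++\delta_1$ gives

$$
\int_Y|w^\hbar|^2dy\le C\int_Y^\infty\frac{dy}{y^{k/2}}+C\frac{\hbar}{r^2}\int_{a+\delta_1}^{x_++\delta_1}\frac{dx}{\sqrt{|\mu-V_\hbar|}}\le C\big(Y^{1-k/2}+r^{k/2-1}\big). \tag{11}
$$

This is small because $k>2$.

Let $f_\hbar$ be $\zeta w^\hbar$, cut off smoothly between $x=x_++\delta_1/2$ and $x=x_++\delta_1$. By (11), $f_\hbar\to\zeta w_{\theta_+}$ in $L^2$. The solution $w^\hbar$ is exponentially small where it is cut off, so

$$
h_\hbar f_\hbar=-2\zeta'(w^\hbar)'-\zeta''w^\hbar+O_{L^2}(e^{-c/\hbar})\longrightarrow h_{Q,\theta}(\zeta w_{\theta_+}).
$$

Lemma 3 now gives (i). ∎

### B. The positions determine the phases

Theorem 2(ii) follows from the next lemma, because $W(w_\theta,w_{\theta'})=\pm\sin(\theta-\theta')$.

**Lemma 4.** *Let $h=h_{Q,\theta}$ and $\tilde h=h_{\tilde Q,\tilde\theta}$, and let $K$ and $\tilde K$ be associated kernels of the form (5). If the two processes have the same law, then $\tilde h=h+\gamma$ for a real constant $\gamma$.*

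*Proof.* The kernels are real, so the first two correlation functions determine $K(y,y)$ and $K(y,y')^2$. By Lemma 2, $K(\cdot,y')$ is real-analytic, so its square determines it up to one sign. If $K(y',y')>0$, that sign is fixed. If $K(y',y')=0$, then $K(\cdot,y')=0$ by positivity. Hence $K=\tilde K$.

Since $K$ commutes with $h$,

$$
(\partial_y^2-\partial_{y'}^2)K(y,y')=[Q(y)-Q(y')]K(y,y').
$$

The same identity holds with $\tilde Q$. The kernel is nonzero near some diagonal point, so $\tilde Q=Q+\gamma$ for a constant $\gamma$.

Let $\phi$ be an eigenfunction of $h$ with eigenvalue $E<0$. Then $\phi=\tilde K\phi$, so $\phi$ lies in the range of $\mathbf 1(\tilde h\le0)$. The two functions

$$
\cos\big(t\sqrt{-\tilde h}\big)\phi\qquad\text{and}\qquad\cos\big(t\sqrt{-E-\gamma}\big)\phi
$$

are analytic solutions of (9) with potential $\tilde Q$. They have the same Cauchy data at $t=0$, so they coincide. Expanding to second order in $t$, in $L^2$, shows that $\phi\in\operatorname{dom}\tilde h$.

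So $\phi$ satisfies the boundary conditions of both operators. Suppose these conditions differed at some open end. By the Plücker identity, $\phi$ would then have zero limiting Wronskian there with every function of the maximal domain. This includes a cutoff of a second, independent solution with the same energy, whose Wronskian with $\phi$ is a nonzero constant. The boundary conditions therefore agree. ∎

### C. Sensitivity to distant perturbations

The perturbation $\hbar t\varphi$ vanishes near $x_0$, so it does not change $Q$. Expanding the square root in (4) shows that it shifts $\theta_+$ by

$$
-\frac t2\int\frac{\varphi\,dx}{\sqrt{\mu_0-V}} .
$$

This proves Theorem 2(iii).

Now let $Q=\sum_{j\le k}c_jy^j$ be any open polynomial of degree $k\ge3$. Take $a=\mu=0$, $r=\hbar^{2/(k+2)}$ and

$$
V_\hbar(x)=c_kx^k+x^{2k}+\varphi_0(x)\sum_{j<k}c_jr^{k-j}x^j,
$$

where $\varphi_0\in C_c^\infty$ equals $1$ near $0$. This is a zoom with local model $Q$, and its turning points are simple. By Theorem 2, a subsequence of it and a perturbation of that subsequence have different limits. So $Q$ is not universal, and the proof of Theorem 1 is complete. ∎

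### D. A fixed trap

We prove the Corollary. Let $k$ be the order of $x_0$, and put $v_k=V^{(k)}(x_0)/k!$. In any zoom with $V_\hbar=V$, the Taylor coefficients of $Q_\hbar$ are

$$
c_j=\frac{r^{j+2}}{\hbar^2}\binom kj v_k\,(a-x_0)^{k-j}\,(1+o(1)),\qquad1\le j\le k. \tag{12}
$$

If $|a-x_0|/r\to\infty$, then $c_j=o(c_1)$ for $j\ge2$. If this ratio is bounded, then $c_j=O(c_k)$ for $j\ge1$. So $Q$ has degree $0$, $1$ or $k$. A positive degree forces $r/\hbar\to\infty$, and hence $V(x_0)=\mu_0$.

First take $r$ from (2). Since $Q(0)\le0$ and the bottom of a well is excluded, every local model obtained is open. By Section III and Theorem 2, every subsequential limit on the scale $r$ has locally bounded density and infinitely many points.

If $\ell/r\to0$ along a subsequence, the limit on the scale $\ell$ is empty. If $\ell/r\to\infty$ along a subsequence, the number of points in $[-1,1]$ diverges in probability. Both are excluded. So $\ell\asymp r$, and every sequence has a subsequence that is a zoom with length $\ell$. If one of these zooms has degree at most two, Theorem 1 finishes the proof.

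Suppose instead that they all have degree $k\ge3$. By Theorem 2 and Lemma 4, their limit operators all agree up to an additive constant.

We compare them with the reference zoom that has centre $x_0$, Fermi energy $\mu_0$ and length $r_0=\hbar^{2/(k+2)}$. Its local model is $v_ky^k$, and its phases are

$$
\theta^0_\pm=\lim\frac{\mathcal A_\pm}\hbar\pmod\pi,\qquad \mathcal A_\pm=\Big|\int_{x_0}^{x_\pm}\sqrt{\mu_0-V}\,dx\Big|>0 .
$$

The operators (1) of the two zooms are related by a substitution $y\mapsto b+sy$, multiplication by $s^2$ and an additive constant. Here $s=\ell/r_0$ and $b=(a-x_0)/r_0$. By (12), $s$ and $b$ converge to values fixed by the two leading coefficients of $Q$. The additive constant then converges as well.

The limit operator of the reference zoom is therefore the same along all subsequences, and so is $\theta^0$. This is impossible, because $\mathcal A_\pm/\hbar$ takes every value modulo $\pi$ at arbitrarily small $\hbar$. ∎

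## V. Counting statistics and entanglement across the barrier

We now prove Theorem 3. All constants are uniform in $\hbar$ and $\mu$. We write $\|\cdot\|_1$ for the trace norm.

Put $r=\hbar/\sqrt\varepsilon$, $y=x/r$ and

$$
h=\frac{H-\mu}\varepsilon=-\partial_y^2-q(y),\qquad q(y)=\frac{\mu-V(ry)}\varepsilon,\qquad P=\mathbf 1(h\le0).
$$

Since $r^k\le\varepsilon$, the function $q$ and its derivatives are uniformly bounded on compact sets. Also $\tau\ge c>0$.

Let $\mathbf 1_\pm$ be the indicators of the two half-lines, and set $X[g]=\mathbf 1_+g(h)\mathbf 1_-$. The operator $X=\mathbf 1_+P\mathbf 1_-$ satisfies

$$
XX^*=\mathbf 1_+P\mathbf 1_+-(\mathbf 1_+P\mathbf 1_+)^2 .
$$

Its singular values are thus $\sqrt{p_j(1-p_j)}$. By (T4), changing $X$ by an operator of bounded trace norm changes the left side of (7) by $O(1)$.

### A. The Weyl functions

We describe the right half-line. The left one is treated by reflection, and we add subscripts $\pm$ when both occur. The following three facts are proved in Appendix B.

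**Lemma 5.**

*(a) On an interval $[0,Y_1]$ there is a complex solution $\psi$ of $\psi''+q\psi=0$ with*

$$
\operatorname{Im}(\bar\psi\psi')=1,\quad |\psi(0)|+|\psi'(0)|\le C,\quad \int_0^{Y_1}|\psi|^2\ge c\tau,\quad \sup_{y\le Y_1}\Big|\int_0^y\psi^2\Big|\le C .
$$

*In particular, $\alpha=\psi'(0)/\psi(0)$ is bounded, and $\operatorname{Im}\alpha=|\psi(0)|^{-2}\ge c$.*

*(b) The number $T_\hbar=4\operatorname{Im}\alpha_+\operatorname{Im}\alpha_-/|\alpha_++\alpha_-|^2$ satisfies $|\sqrt{T_\hbar}-\sqrt T|\,|\ln\tau|\le C$.*

*(c) Fix $C_0$. Every normalized Dirichlet eigenfunction $\chi$ on the half-line, with eigenvalue $|\lambda|\le\min(\frac12,C_0/\tau)$, satisfies $\chi'(0)^2\ge c/\tau$.*

For nonreal $z$, let $u(y,z)$ be the solution of $-u''-qu=zu$ that lies in $L^2(0,\infty)$ and has $u(0)=1$. The Weyl function is $m(z)=u'(0,z)$. Green's formula gives

$$
\int_0^\infty u(y,z)u(y,z')\,dy=\frac{m(z)-m(z')}{z-z'},\qquad \|u\|^2=\frac{\operatorname{Im}m}{\operatorname{Im}z}. \tag{13}
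$$

**Lemma 6.** *There are constants $0<c_0\le\frac12$ and $C_0$ such that*

$$
|m(z)-\alpha|\le C\Big(|z|+\frac1{\tau|z|}\Big)\qquad\text{if}\quad \operatorname{Im}z\ge\frac{|z|}2,\quad \frac{C_0}{3\tau}\le|z|\le3c_0 .
$$

*Proof.* Put $\eta=\operatorname{Im}z$, $M=1+|m|$, $t(y)=\int_0^y|\psi|^2$ and $\Phi(y)=\int_0^y\psi^2$. The Wronskians $A=W(\bar\psi,u)$ and $B=W(\psi,u)$ satisfy

$$
A'=-z\bar\psi u,\qquad B'=-z\psi u,\qquad 2iu=\psi A-\bar\psi B,\qquad B(0)=\psi(0)(m-\alpha).
$$

It follows that

$$
\big(Be^{izt/2}\big)'=\frac{iz}2\,\Phi'A\,e^{izt/2}. \tag{14}
$$

By (13), $\|u\|\le M\eta^{-1/2}$. The Cauchy–Schwarz inequality then gives

$$
|A|+|B|\le CM\big(1+\sqrt{\eta t}\big),\qquad \int_0^{Y_1}|A'|e^{-\eta t/2}dy\le|z|\,\|u\|\,\eta^{-1/2}\le2M .
$$

The first bound also gives $|z|\int_0^{Y_1}|\psi|^2|A|e^{-\eta t/2}dy\le CM$. Hence $Ae^{izt/2}$ has supremum and total variation at most $CM$.

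Integrate (14) over $[0,Y_1]$, and integrate by parts on the right. Since $\Phi$ is bounded and $t(Y_1)\ge c\tau$,

$$
|m-\alpha|\le C(1+|m|)\big(|z|+e^{-c\tau|z|}\big).
$$

For $c_0$ small and $C_0$ large, the factor multiplying $1+|m|$ is at most $\frac12$. So $m$ is bounded, and the lemma follows. ∎

### B. High and low energy scales

Put $\eta_1=c_0$ and $\eta_0=\min(c_0,C_0/\tau)$. Then $\Lambda=\ln(\eta_1/\eta_0)=\ln\tau+O(1)$. With $g_0(E)=\frac12-\frac1\pi\arctan E$, we have the identity

$$
\mathbf 1_{E\le0}=g_0(E/\eta_1)-\frac1{2\pi}\int_{\eta_0<|\eta|<\eta_1}\frac{d\eta}{E-i\eta}+\big[\mathbf 1_{E\le0}-g_0(E/\eta_0)\big]. \tag{15}
$$

We show that the first and last terms contribute bounded trace norm to $X$.

The operator $\mathbf 1_+(h-z)^{-1}\mathbf 1_-$ has the rank-one kernel

$$
-\frac{u_+(y,z)\,u_-(|y'|,z)}{m_+(z)+m_-(z)} . \tag{16}
$$

Its trace norm equals its operator norm, and so is at most $1/|\operatorname{Im}z|$. The Helffer–Sjöstrand formula (T5) then gives $\|X[g(\cdot/\eta)]\|_1\le C\|g\|_{C^2}$ for every $\eta>0$ and every smooth $g$ supported in $[-4,4]$. A dyadic partition of unity extends this to

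$$
\sup_{\eta>0}\|X[g(\cdot/\eta)]\|_1\le C\qquad\text{if}\quad|g^{(j)}(E)|\le C'(1+|E|)^{-1-j},\quad j=0,1,2. \tag{17}
$$

*Low energies.* The last term of (15) is a function of the type (17), plus a bounded function supported in $[-\eta_0,\eta_0]$. It thus suffices to show that $h$ has a bounded number of eigenvalues in this interval.

A Dirichlet condition at $0$ changes the resolvent by rank one. We may therefore count the Dirichlet eigenvalues $\lambda_j$ on each half-line instead. They satisfy

$$
\operatorname{Im}m(i\eta_0)=\sum_j\frac{\eta_0\,\chi_j'(0)^2}{\lambda_j^2+\eta_0^2}.
$$

By Lemma 5(c), at most $C\tau\eta_0\operatorname{Im}m(i\eta_0)\le C|m(i\eta_0)|$ of them lie in the interval.

If $\eta_0<c_0$, then $m(i\eta_0)$ is bounded by Lemma 6. If $\eta_0=c_0$, we use that $q$ is bounded on $[0,1]$. This gives $|m|\le C\|u\|\le C\sqrt{|m|/c_0}$, so $m(i\eta_0)$ is again bounded.

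*High energies.* By (17), we may replace the first term of (15) by a smooth step $g_1$, equal to $1$ for $E\le-1$ and to $0$ for $E\ge0$. It suffices to bound $\|[\mathbf 1_+,g_1(h)]\|_1$.

By Lemma 2, $P$ maps $L^2(\mathbb R)$ boundedly into the Sobolev space $H^3(-1,1)$. The embedding $H^2(-1,1)\subset L^2(-1,1)$ is trace class. Hence $\|DP\|_1\le C$ for any fixed differential operator $D$ of order at most one whose coefficients are bounded and supported in $[-1,1]$.

Let $\kappa$ be a smooth function equal to $\mathbf 1_+$ outside $[-1,1]$. Since $g_1(h)=Pg_1(h)$, the commutator $[\mathbf 1_+-\kappa,g_1(h)]$ has bounded trace norm.

It remains to treat $[g_1(h),\kappa]$. Put $D=[h,\kappa]=-2\kappa'\partial_y-\kappa''$. In the eigenbasis of $h$, the matrix elements of $[g_1(h),\kappa]$ are those of $D$, multiplied by

$$
\frac{g_1(E)-g_1(E')}{E-E'}=\int_0^1ds\int_{\mathbb R}dt\ \gamma(t)\,e^{istE}e^{i(1-s)tE'} .
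$$

Here $\gamma\in L^1$ is the Fourier transform of $g_1'$. This factor vanishes when $E$ and $E'$ are both positive. So we may replace $D$ by $\tilde D=PD+(1-P)DP$. The integral representation then gives $\|[g_1(h),\kappa]\|_1\le\|\gamma\|_{L^1}\|\tilde D\|_1\le C$.

### C. The intermediate scales

Let $X_0$ be the contribution of the integral in (15). We have $\|X_0\|_1\le\Lambda/\pi$, so (7) holds if $\Lambda\le1$. Assume now that $\Lambda>1$.

Write $\eta=\sigma e^s$, with $\sigma=\pm1$ and $s\in I=[\ln\eta_0,\ln\eta_1]$. On $L^2(I)\otimes\mathbb C^2$ define

$$
U_\pm f=\sum_\sigma\int_If(s,\sigma)\,e^{s/2}\,u_\pm(\cdot,\pm i\sigma e^s)\,ds .
$$

By (16), $X_0=U_+ZU_-^*$, where $Z$ is multiplication by $[2\pi(m_++m_-)(i\sigma e^s)]^{-1}$. Put $G_\pm=U_\pm^*U_\pm$. The polar decompositions of $U_\pm$ show that $X_0$ has the same nonzero singular values as $G_+^{1/2}ZG_-^{1/2}$.

By (13), the kernel of $G_\pm$ is

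$$
e^{(s+s')/2}\,\frac{m_\pm(z')-m_\pm(z)}{z'-z},\qquad z=\mp i\sigma e^s,\quad z'=\pm i\sigma'e^{s'} .
$$

Replace $m_\pm$ by $\alpha_\pm$ in the upper half-plane and by $\bar\alpha_\pm$ in the lower one. The blocks with $\sigma\neq\sigma'$ then vanish, and we obtain

$$
G_\pm^0=\operatorname{Im}\alpha_\pm\ \mathcal C\otimes1,\qquad \mathcal C(s,s')=\frac1{\cosh\frac{s-s'}2}\quad\text{on }L^2(I).
$$

Put $\beta(s)=e^s+e^{-s}/\tau$. The kernel of $G_\pm-G_\pm^0$ extends analytically to complex $s,s'$ within distance $1$ of $I$. Within distance $\frac12$ of $I$, Lemma 6 bounds it by

$$
C\big[\beta(\operatorname{Re}s)+\beta(\operatorname{Re}s')\big]\,e^{-|\operatorname{Re}(s-s')|/2}. \tag{18}
$$

For $\sigma\ne\sigma'$ and $|s-s'|\le\frac14$, this bound uses Cauchy's estimate for the divided difference.

Divide $I$ into equal intervals of length between $\frac18$ and $\frac14$, with centres $s_j$. On each square of $I\times I$, expand the kernel in powers of $s-s_j$. The $n$-th term has rank one, and its norm is at most $C4^{-n}$ times the bound (18). The subadditivity in (T4) gives

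$$
\operatorname{tr}|G_\pm-G_\pm^0|^{1/2}\le C\sum_{j,l}\big[\beta(s_j)+\beta(s_l)\big]^{1/2}e^{-|s_j-s_l|/4}\le C .
$$

The last sum is bounded because $\beta$ is bounded at the two ends of $I$ and decays geometrically away from them. The square root inequality in (T4) now yields

$$
\|G_\pm^{1/2}-(G_\pm^0)^{1/2}\|_1\le C .
$$

The operators $Z$, $G_\pm$ and $G_\pm^0$ are uniformly bounded, so we may replace $G_\pm$ by $G_\pm^0$.

Let $Z_0$ equal $[2\pi(\alpha_++\alpha_-)]^{-1}$ for $\sigma=1$, and its complex conjugate for $\sigma=-1$. Then $|Z-Z_0|\le C\beta$. Since $\mathcal C(s,s)=1$, factoring into two Hilbert–Schmidt operators gives

$$
\|\mathcal C^{1/2}(Z-Z_0)\mathcal C^{1/2}\|_1\le\sum_\sigma\int_I|Z-Z_0|\,ds\le C .
$$

So we may also replace $Z$ by $Z_0$. The singular values of $X$ are therefore at bounded $\ell^1$ distance from the eigenvalues of two copies of

$$
\frac{\sqrt{T_\hbar}}{4\pi}\,\mathcal C .
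$$

Finally, replace $\mathcal C$ by its periodization, with kernel $\sum_{n\in\mathbb Z}1/\cosh\frac{s-s'+n\Lambda}2$. For $n\ne0$, the $n$-th term is analytic and decays exponentially away from one corner of $I\times I$. The same expansion on squares bounds its trace norm by $Ce^{-(|n|-1)\Lambda/2}$. The total change is thus bounded in trace norm.

The periodized operator has the eigenvalues $2\pi/\cosh(2\pi^2n/\Lambda)$, $n\in\mathbb Z$. Hence

$$
\sum_jF\Big(\sqrt{p_j(1-p_j)}\Big)=2\sum_{n\in\mathbb Z}F\Big(\frac{\sqrt{T_\hbar}}{2\cosh(2\pi^2n/\Lambda)}\Big)+O(1)=\frac\Lambda\pi\int_{\mathbb R}F\Big(\frac{\sqrt{T_\hbar}}{2\cosh\pi\xi}\Big)d\xi+O(1).
$$

The last step uses that the integrand has bounded total variation. Since $\Lambda=\ln\tau+O(1)$, Lemma 5(b) gives (7). ∎

## VI. Discussion and conclusion

One quantity governs both the local correlations and the entanglement: the time a fermion at the Fermi level needs to cross the trap, measured in local units.

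| Location | Time of flight | Local limit |
|---|---|---|
| Bulk | $N$ | sine |
| Regular edge | $N^{1/3}$ | Airy |
| Quadratic maximum | $\ln N$ | inverted parabola |
| Maximum or inflection of order $k\ge3$ | bounded | depends on the phases (4) |

One may regard the phases as extra parameters of the limit process. Theorem 2 shows that, under its assumptions, they are the only extra parameters apart from the occupation of a zero mode. They are not local parameters, however. A change of order $1/N$ in a distant part of the well alters them by a finite amount.

Several questions remain open.

- We have not listed all the limits when an adjacent turning point is itself critical, or when an $\hbar$-dependent trap produces a local model of degree between $3$ and $k-1$. Theorem 1 shows that those local models are not universal.
- We have not computed the bounded term in (7), or treated Fermi energies far below the critical window.
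- In higher dimensions, a wave leaving a degenerate critical point need not return to it. Universality might therefore be restored for generic traps.

## Appendix A: Standard results used

**(T1) Liouville–Green approximation** ([17], Chap. 6). Let $q>0$ be $C^2$ on an interval, and fix an endpoint, possibly infinite. Let $\mathcal V(y)$ be the integral of $|q^{-1/4}(q^{-1/4})''|$ between $y$ and that endpoint, and assume it is finite. Then $w''+qw=0$ has a solution

$$
q^{-1/4}e^{i\int\sqrt q}\,(1+\epsilon),\qquad |\epsilon|,\ q^{-1/2}|\epsilon'|\le e^{\mathcal V}-1 .
$$

**(T2) Simple turning point** ([17], Chap. 11). Let $V'>0$ on $J=[x_+-\delta_1,x_++\delta_1]$, with $V_\hbar\to V$ in $C^\infty$ and $\mu\to V(x_+)$. Then $\hbar^2w''=(V_\hbar-\mu)w$ has a real solution with three properties.

- On $J$, $|w|\le C|\mu-V_\hbar|^{-1/4}$.
- On $[x_++\delta_1/2,x_++\delta_1]$, both $w$ and $w'$ are $O(e^{-c/\hbar})$.
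- At $x=x_+-\delta_1$, the formula below holds, as does its differentiated version:

$$
w=(\mu-V_\hbar)^{-1/4}\Big[\cos\Big(\frac1\hbar\int_x^{x_+^\hbar}\sqrt{\mu-V_\hbar}-\frac\pi4\Big)+O(\hbar)\Big].
$$

**(T3) Weyl theory** [18]. An end at which $Q\ge-C(1+y^2)$ is in the limit point case and needs no boundary condition. At a limit circle end, the condition $W(f,w)\to0$, with $w$ a nonzero real solution, is a self-adjoint boundary condition.

With such separated conditions, the domain is the minimal domain plus one cutoff solution for each limit circle end, and the eigenvalues are simple. If each end is either limit circle or has $Q\to+\infty$, the spectrum is discrete.

**(T4) Operator inequalities** [19]. For compact operators $A$ and $B$, with singular values $s_j$,

$$
\sum_j|s_j(A)-s_j(B)|\le\|A-B\|_1,\qquad \operatorname{tr}|A+B|^{1/2}\le\operatorname{tr}|A|^{1/2}+\operatorname{tr}|B|^{1/2}.
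$$

If $A,B\ge0$, then also $\|A^{1/2}-B^{1/2}\|_1\le\operatorname{tr}|A-B|^{1/2}$.

**(T5) Helffer–Sjöstrand formula** [20]. For smooth $g$ supported in $[-4,4]$ and self-adjoint $h$,

$$
g(h)=\frac1\pi\int_{\mathbb C}\bar\partial\tilde g(z)\,(h-z)^{-1}d^2z .
$$

Here $\tilde g$ is supported in a fixed compact set and satisfies $|\bar\partial\tilde g|\le C\|g\|_{C^2}|\operatorname{Im}z|$.

## Appendix B: WKB estimates for the double well

We prove Lemma 5. Fix a small $\delta_1>0$ such that $V_0-V\asymp x^k$ on $[0,\delta_1]$ and $V'>0$ on $[x_+-\delta_1,x_++\delta_1]$. Then fix $\delta\in(0,\frac12)$ such that $V\ge V_0+2\delta$ for $x\ge x_++\delta_1/2$. We impose the mirror conditions on the left.

Put $Y_1=\delta_1/r$ and $L=\varepsilon^{1/k}/r\ge1$. Then

$$
q(y)=q(0)+v\,(y/L)^k\,\big(1+O(ry)\big).
$$

Here $q(0)=1$ if $L>1$, and $-R\le q(0)\le1$ if $L=1$. So there is $Y_0$, depending only on $V$ and $R$, such that on $[Y_0,Y_1]$

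$$
q\ge1,\qquad q\asymp(1+y/L)^k,\qquad|q^{(j)}|\le CL^{-j}(1+y/L)^{k-j}\quad(j=1,2). \tag{B1}
$$

If $L>1$, these bounds hold on all of $[0,Y_1]$. A change of variable in (6) gives

$$
\int_0^{Y_1}(1+y/L)^{-k/2}dy\asymp\tau . \tag{B2}
$$

### 1. The outgoing solution

Let $\vartheta$ be a primitive of $\sqrt q$. Let $\psi$ be the solution whose Cauchy data at $Y_1$ are those of $q^{-1/4}e^{i\vartheta}$. Then $\operatorname{Im}(\bar\psi\psi')=1$. By (T1), wherever (B1) holds,

$$
\psi=q^{-1/4}e^{i\vartheta}\big(1+O(\omega)\big),\qquad\psi'=iq^{1/4}e^{i\vartheta}\big(1+O(\omega)\big), \tag{B3}
$$

where

$$
\omega(y)=L^{-1}(1+y/L)^{-1-k/2}\le\frac1{L+y}.
$$

On $[0,Y_0]$ the coefficient $q$ is bounded, so $\psi$ and $\psi'$ are bounded there. Since $|\psi||\psi'|\ge1$, we get $|\psi|^2\asymp(1+y/L)^{-k/2}$ on all of $[0,Y_1]$. By (B2), $\int_0^{Y_1}|\psi|^2\asymp\tau$.

The main part of $\int_{Y_0}^y\psi^2$ is $\int(2iq)^{-1}d(e^{2i\vartheta})$. It is bounded after one integration by parts, because $\int|q'|q^{-2}\le C$. The remainder is at most $C\int q^{-1/2}\omega\le C$. This proves (a).

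### 2. The transmission probability

Let $k\ge4$. If $L>1$, then (B3) at $y=0$ gives $\alpha_\pm=i+O(1/L)$. So $T_\hbar=1+O(1/L)$, and this is trivially true also for $L=1$. Since $\tau\asymp L$, claim (b) follows.

Let $k=2$. The exact parabola $q_*=q(0)+v(y/L)^2$ satisfies (B1) on $[Y_0,\infty)$. Let $\psi_*$ be its solution of the form (B3), normalized at infinity, and put $\alpha_*=\psi_*'(0)/\psi_*(0)$.

Since $r\le\hbar^{1/2}$, we have $|q-q_*|\le C\hbar^{1/2}y^3$. The Wronskian $W(\psi_*,\psi)$ has derivative $(q_*-q)\psi_*\psi$. At $Y=\hbar^{-1/10}$, (B3) shows that it is $O(Y^{-1}+\hbar^{1/2}Y^3)$. Hence

$$
|\alpha-\alpha_*|\le C\,|W(\psi_*,\psi)(0)|\le C\big(Y^{-1}+\hbar^{1/2}Y^4\big)=O(\hbar^{1/10}).
$$

For outgoing solutions of unit flux on the two sides, the expression defining $T_\hbar$ equals $4/|W|^2$, where $W$ is their Wronskian. This is the transmission probability. For the exact parabola it equals $1/(1+e^{-2\pi\mu_1})$ [21]. Thus $T_\hbar=T+O(\hbar^{1/10})$. Since $\ln\tau=O(\ln(1/\hbar))$, claim (b) follows.

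### 3. Norms of the Dirichlet eigenfunctions

Normalize $\chi$ by $\chi'(0)=1$ instead. We must show that $\int\chi^2dy\le C\tau$. Since $\tau\ge c\varepsilon/\hbar$, the physical energy of $\chi$ is $E=\mu+\varepsilon\lambda=\mu+O(\hbar)$.

Put $x_1=x_+-\delta_1$ and $x_2=x_++\delta_1$. On $[Y_0,x_1/r]$ we have $q+\lambda\asymp q$, and the error integral of (T1) for $q+\lambda$ is bounded. On $[0,Y_0]$, both $\chi$ and $\chi'$ are bounded. Therefore

$$
\chi^2\le Cq^{-1/2},\qquad(\partial_y\chi)^2\le Cq^{1/2}\qquad\text{on }[Y_0,x_1/r].
$$

On $[Y_1,x_1/r]$ we have $q\asymp1/\varepsilon$. Together with (B2), this gives

$$
\int_0^{x_1/r}\chi^2dy\le C\tau+C\varepsilon/\hbar\le C\tau .
$$

Near the turning point, use the function $\mathcal E=\hbar^2(\partial_x\chi)^2+(E-V)\chi^2$. It satisfies $\partial_x\mathcal E=-V'\chi^2$, and $\mathcal E(x_1)\le C\sqrt\varepsilon$.

The eigenfunction decays exponentially in the forbidden region $x\ge x_++\delta_1/2$, where $V-E\ge\delta/2$. So $\mathcal E(x_2)$ and $\int_{x_2}^\infty\chi^2dx$ are both $O(e^{-c/\hbar})\int_0^\infty\chi^2dx$. Since $V'\ge c$ on $[x_1,x_2]$,

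$$
\int_{x_1/r}^\infty\chi^2dy\le C\frac{\sqrt\varepsilon}r+o(1)\int_0^\infty\chi^2dy .
$$

As $\sqrt\varepsilon/r=\varepsilon/\hbar\le C\tau$, this proves (c). ∎
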